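# A Law of Large Graphs without Vertex Correspondence

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Tang et al. (2016, 2019) [15] ask how accurately the mean of a population of graphs on $N$ vertices can be estimated from $M$ samples. Under a stochastic blockmodel, they show that low-rank smoothing improves on the element-wise average by a factor of order $N$. Both of their estimators require the correspondence between the vertices of different graphs. An atlas supplies it for coarse connectomes, but at the level of single neurons it is usually unavailable, and the element-wise average cannot even be formed.

Lyzinski (2018) [11] studies the information lost when vertices are shuffled. Kolaczyk et al. (2020) [9] give limit theorems for averages of unlabeled networks of fixed size, and Josephs et al. (2021) [8] recover a network from unlabeled noisy copies by matching and averaging. For signals under cyclic shifts with a Gaussian prior, Romanov et al. (2021) [14] find a transition in the cost of not knowing the shifts.

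The closest sharp results concern graph matching with a random template. Wu et al. (2022) [17] settle the threshold for two Gaussian graphs, and Vassaux and Massoulié (2025) [16] for any fixed number. Even and Ganassali (2025) [3] let the number grow and locate the critical correlation, up to constants, at $\max\{\log N/N,\sqrt{\log N/(NM)}\}$. These results do not determine how well an arbitrary mean graph can be estimated. For some means the matching cannot be recovered, and for others recovering it is unnecessary.

We determine the asymptotic minimax risk, including its constant, over all mean graphs of the independent edge model. For $M$ at most polynomial in $N$, losing the correspondence multiplies the minimax mean squared error by
$$(1+o(1))\max\{1,x\},\qquad\text{where } x>0 \text{ solves } x-\log(1+x)=\frac{4M\log N}{N-1}.$$
Thus large graphs need no labels, in the minimax sense, up to the sharp threshold
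$$M^*=\frac{1-\log 2}{4}\,\frac{N}{\log N}.$$
Beyond it the labels matter, and the risk levels off at $\log N/N$. The main difficulty is the upper bound, which must hold for every mean graph. It is information-theoretic and does not provide a polynomial-time estimator.

## 2 Model

Graphs are undirected, unweighted and loopless. Let $\mathcal E$ be the set of $n=N(N-1)/2$ vertex pairs. We identify hollow symmetric matrices with vectors indexed by $\mathcal E$ and write $\|\cdot\|$ for the Euclidean norm. The graphs $X^{(1)},\dots,X^{(M)}$ follow the independent edge model with mean $P\in[0,1]^{\mathcal E}$, so the $X^{(m)}_e$ are independent Bernoulli$(P_e)$ variables. Logarithms are natural.

### 2.1 Known Correspondence

If the $X^{(m)}$ are observed, the minimax value of $n^{-1}E\|\hat P-P\|^2$ is
$$R_0=\frac{1}{4(1+\sqrt M)^2}.$$
This follows from Hodges and Lehmann (1950) [6]. The element-wise estimator $(\sqrt M\,\bar X+\frac12)/(\sqrt M+1)$ has constant risk $R_0$, and it is Bayes for independent Beta$(\sqrt M/2,\sqrt M/2)$ priors.

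### 2.2 Shuffled Graphs

For a permutation $\sigma$ of $[N]$, put $P^\sigma_f=P_{\sigma(f)}$. We observe only $A=(A^{(1)},\dots,A^{(M)})$, where
$$A^{(m)}=(X^{(m)})^{\pi_m}$$
and $\pi=(\pi_1,\dots,\pi_M)$ consists of independent uniform permutations. We call $\pi_m^{-1}(j)$ the *position* of vertex $j$ in graph $m$.

One may estimate the mean up to relabeling, or in the labeling of a reference graph. The corresponding minimax risks are
$$R_{\rm orb}=\inf_{\hat P}\sup_P\frac1nE\min_\sigma\|\hat P(A)-P^\sigma\|^2,\qquad R_{\rm ref}=\inf_{\hat P}\sup_P\frac1nE\|\hat P(A)-P^{\pi_1}\|^2 .$$
Clearly $R_{\rm orb}\le R_{\rm ref}$.

### 2.3 Performance Evaluation: Minimax Relative Efficiency

We compare the two experiments through $\mathrm{RE}=R/R_0$, where $R$ is either $R_{\rm orb}$ or $R_{\rm ref}$. Put
$$y=\frac{4M\log N}{N-1},\qquad \psi(x)=x-\log(1+x)\quad(x\ge0).$$
Then $MN\log N=ny/2$. Thus $y/2$ is, to first order, the entropy of the labels per unknown parameter.

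## 3 Results

### 3.1 Theoretical Results

**Theorem 3.1** *Fix $K>0$. In the model of Section 2, for either loss, as $N\to\infty$ and uniformly over $1\le M\le N^K$,*
$$\mathrm{RE}=(1+o(1))\max\{1,\psi^{-1}(y)\}.$$

The theorem follows from two lemmas, outlined in Section 5.2 and proved in Section 6.

**Lemma 3.2** *In the setting of Theorem 3.1, $R_{\rm ref}\le(1+o(1))R_0\max\{1,\psi^{-1}(y)\}$.*

**Lemma 3.3** *In the setting of Theorem 3.1, $R_{\rm orb}\ge(1-o(1))R_0\max\{1,\psi^{-1}(y)\}$.*

Since $\psi^{-1}(y)\sim y$ as $y\to\infty$, the risk is $(1+o(1))\log N/N$ when $N/\log N\ll M\le N^K$. Still larger samples can gain at most a logarithmic factor, because the mean is not identifiable.

**Proposition 3.4** *There is a constant $c>0$ such that $R_{\rm orb}\ge c/N$ for all large $N$ and all $M$.*

We have $\psi(1)=1-\log2$. Using Theorem 3.1 for $M\le N^2$ and Proposition 3.4 for $M>N^2$ gives the threshold with no restriction on $M$.

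**Corollary 3.5** *For any sequence $M=M_N$ and either loss, $\mathrm{RE}\to1$ if and only if $\limsup_{N\to\infty} M/M^*\le1$.*

### 3.2 Numerical Values

For large $M$ in the range of Theorem 3.1, $M$ shuffled graphs are worth $M/\mathrm{RE}$ labeled ones. This effective sample size is asymptotically at most $N/(4\log N)$. The table evaluates the limiting formula.

| $y$ | 0.1 | 0.307 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| RE | 1 | 1.00 | 1.36 | 2.15 | 3.51 | 7.09 | 12.61 |
| Effective sample size divided by $N/(4\log N)$ | 0.10 | 0.31 | 0.37 | 0.47 | 0.57 | 0.71 | 0.79 |

## 4 Discussion

In [15], a large number of vertices makes low-rank structure valuable. Theorem 3.1 shows a second benefit of size, which needs no structure in the mean: the number of vertices determines how many graphs can be pooled without labels.

The two terms in the theorem come from different hard cases. Means whose entries vary widely give the usual error $1/(4M)$. Means that fluctuate about $1/2$ with variance just below $\psi^{-1}(y)/(4M)$ defeat every attempt at matching, and their fluctuations cannot be estimated. The upper bound shows that no other mean, and no combination of matchable and unmatchable vertices, is asymptotically harder.

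The correlation in the second case is $\psi^{-1}(y)/M$. It has the order found in [3], and for small $y$ it agrees with the threshold $\sqrt{8\log N/(NM)}$ of [16].

Our results concern worst-case risk with independent edges. We leave open the exact risk for superpolynomial $M$, for sparse or low-rank classes, and for polynomial-time estimators.

## 5 Methods

### 5.1 Estimator

The sample space is finite, so the estimators with values in $[0,1]^{\mathcal E}$ form a compact convex set. The risk defining $R_{\rm ref}$ is convex and continuous on this set. By the minimax theorem, $R_{\rm ref}$ is attained and equals the supremum of the Bayes risks over finitely supported priors. It therefore suffices to bound the Bayes risk uniformly over such priors. For bounded $M$ we use an explicit align-and-average estimator instead.

### 5.2 Outline for Proof of Relative Efficiency

Passing to subsequences, we may assume one of four regimes:

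- (I) $M$ is fixed;
- (II) $M\to\infty$ and $y\to0$;
- (III) $y\to y_0\in(0,\infty)$;
- (IV) $y\to\infty$.

In regimes II–IV, $R_0\sim1/(4M)$. The critical regime is III, where $M\asymp N/\log N$ and $MN=O(n/\log N)$.

For the upper bound we prove a dichotomy valid for every prior. The vertices split into two sets. The positions of the first set, in all graphs, can be disclosed at negligible information cost. The vertices of the second set have a diffuse posterior matching.

Pairs inside the first set are estimated by averaging. Suppose that the remaining pairs have error $x/(4M)$. Their errors turn out to be nearly uncorrelated with the noise in the corresponding entries of the other graphs. Knowing the labels would therefore improve prediction, by at least $\psi(x)/2$ nats per pair. The remaining labels carry at most $y/2$ nats per pair, so $\psi(x)\le y$ up to small errors.

For the lower bound we take a nearly Gaussian prior with $\psi(x)<y$. We show that no positive fraction of the positions can be guessed, and then that the mean cannot be estimated either.

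Several tools come from elsewhere. Inequality (1) below is a form of the area theorem of Ashikhmin et al. (2004) [1], and our use of (2) follows Montanari (2008) [12]. Passing from a small success probability to an entropy bound by reverse hypercontractivity follows Liu et al. (2020) [10]. The truncated second moment over edge orbits in Section 6.7 is adapted from Wu et al. (2023) [18].

## 6 Appendix

### 6.1 Notation and Preliminary Bounds

Give $P$ a prior. An *entry* is an index $a=(m,f)\in[M]\times\mathcal E$. Its value is $A_a=A^{(m)}_f$, its underlying pair is $e(a)=\pi_m(f)$, and its mean is $\theta_a=P_{e(a)}$. Distinct entries are *partners*, written $a\sim b$, if $e(a)=e(b)$. We write $H$, $I$ and $\mathrm{kl}$ for entropy, mutual information and Bernoulli relative entropy. We use Hoeffding's inequality [7] and its bounded differences form freely.

Reveal each entry at an independent uniform time in $[0,1]$. Let $A[t]$ record the entries revealed by time $t$ and their values. Let $A[t\setminus a]$ be this record with entry $a$ ignored. For a finite-valued function $G$ of $(P,\pi)$, define
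$$\mu_a^G(t)=E\big[\theta_a\mid G,A[t\setminus a]\big],\qquad V_G(t)=\sum_aE(\theta_a-\mu^G_a(t))^2 .$$
The function $V_G$ is nonincreasing. We omit $G$ when it is constant. By symmetry among the graphs, the Bayes risk for $R_{\rm ref}$ is at most $V(1)/(Mn)$.

Suppose that $G'$ determines $G$. Differentiating a polynomial in $t$ gives
$$-\frac d{dt}H(G'\mid G,A[t])=\sum_aI(G';A_a\mid G,A[t\setminus a])=\sum_aE\,\mathrm{kl}(\mu_a^{G'}\|\mu_a^G).$$
Since $\mathrm{kl}(p\|q)\ge2(p-q)^2$, we obtain
$$2\int_{t_0}^1\big(V_G(t)-V_{G'}(t)\big)\,dt\le H(G'\mid G,A[t_0]).\tag{1}$$
The integrand is nonnegative.

Next let $U$ be bounded and let $Z$ be side information, with $(U,Z,A)$ independent of the reveal times. Write $E[U\mid Z,A[t\setminus b],A_b]=\alpha_b+\beta_bA_b$, where $\alpha_b$ and $\beta_b$ depend only on $(Z,A[t\setminus b])$. The same differentiation gives
$$-\frac d{dt}E\operatorname{Var}(U\mid Z,A[t])=\sum_bE\big[\beta_b^2\operatorname{Var}(A_b\mid Z,A[t\setminus b])\big].\tag{2}$$

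Let $\bar A_a$ be the average of the revealed partners of $a$, or $1/2$ if there are none. Their number is Binomial$(M-1,t)$. Hence, as $M\to\infty$ and uniformly for $t$ bounded away from zero,
$$E[(\bar A_a-\theta_a)^2\mid P,\pi]\le\frac{1+o(1)}{4tM}.\tag{3}$$
It follows that $V_{(G,\pi)}(t)\le(1+o(1))n/(4t)$. Apply (1) with $G'=(G,\pi)$, using monotonicity and $H(\pi)\le ny/2$. For fixed $0<t_0<t_1\le1$ this gives
$$V_G(t_1)\le\frac n4\left(\frac{1+o(1)}{t_0}+\frac y{t_1-t_0}\right).\tag{4}$$
All error terms in Sections 6.1–6.4 are uniform in the prior.

### 6.2 Upper Bound Outside the Critical Regime

In regime II, apply (4) with $t_1=1$, and let $t_0\uparrow1$ after $N\to\infty$. In regime IV, let $t_0\downarrow0$ instead and use $\psi^{-1}(y)\sim y$. This proves Lemma 3.2 in these two regimes.

In regime I, relabel graphs $2,\dots,M$ so that the average of the $M$ graphs has maximal norm. Apply the Hodges–Lehmann formula to this average.

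For the analysis, express everything in the original labeling of the first graph. For $\sigma=(\mathrm{id},\sigma_2,\dots,\sigma_M)$, let $\bar X_\sigma$ be the average of the $(X^{(m)})^{\sigma_m}$. Let $\bar P_\sigma$ be its expectation and $\hat P_\sigma$ the resulting estimate. Both $\|\bar X_\sigma\|^2$ and $\|\hat P_\sigma-P\|^2$ are sums of $n$ independent terms in $[0,1]$. There are $e^{o(n)}$ choices of $\sigma$. So with probability $1-o(1)$, all these sums are within $o(n)$ of their means.

The total variance of $\bar X_\sigma$ does not depend on $\sigma$. Comparing with the identity alignment, the maximizer satisfies
$$\frac1M\sum_m\|P^{\sigma_m}-\bar P_\sigma\|^2=\|P\|^2-\|\bar P_\sigma\|^2=o(n).$$
The term $m=1$ gives $\|P-\bar P_\sigma\|^2=o(n)$. For every fixed $\sigma$ with this property, the bias–variance decomposition gives $E\|\hat P_\sigma-P\|^2=nR_0+o(n)$. Hence the risk is $R_0+o(1)$, uniformly in $P$.

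### 6.3 A Dichotomy for Vertex Labels

Assume regime III. Fix $\delta,\varepsilon\in(0,1/4)$ and put $\lambda=1-\delta$. Obtain $B$ from $A$ by replacing each entry, independently with probability $\delta$, by a fair coin. Obtain $Y$ from $B$ in the same way.

We use Corollary 1.11 of Mossel et al. (2013) [13] in the following form. On a finite product probability space, let $T$ be the operator that resamples each coordinate independently with probability $\rho\in(0,1)$. Then $E\log Th\ge\rho^{-1}\log Eh^\rho$ for every positive function $h$, and by a limit for every nonnegative $h$.

Given $(P,\pi)$, the pairs $(B_a,Y_a)$ are independent, and every transition probability from $B_a$ to $Y_a$ is at least $\rho=\delta/2$. The transition kernel can therefore be written as $(1-\rho)Q_a+\rho\,\mathrm{Law}(Y_a)$, where the kernel $Q_a$ carries $\mathrm{Law}(B_a)$ to $\mathrm{Law}(Y_a)$. Thus $E[h(Y)\mid B]=((\bigotimes_aQ_a)Th)(B)$. Jensen's inequality and the cited result show that, conditionally on $(P,\pi)$,
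$$E\log E[h(Y)\mid B]\ge\frac2\delta\log Eh(Y)\qquad\text{for }0\le h\le1.\tag{5}$$

Consider a rule that assigns a set $J=J(P)\subseteq[N]$ to each $P$. Let $G_J$ consist of $J$ and the positions of its vertices in all $M$ graphs. Draw $\pi'$ from the conditional law of $\pi$ given $(G_J,Y)$, using fresh randomness. Put
$$\sigma_m=\pi'_m\circ\pi_m^{-1},\qquad \tau_j=\frac1M\max_{j'}\#\{m:\sigma_m(j)=j'\}.$$
A small $\tau_j$ means that the posterior draw scatters the $M$ copies of vertex $j$ among many labels.

**Lemma 6.1** *For all large $N$ and every finitely supported prior, there is a rule $J$ such that*
$$\text{(i)}\ \ H(G_J\mid B)=o(n),\qquad\qquad\text{(ii)}\ \ E\sum_{j\notin J}\tau_j\le3\varepsilon N .$$

*Proof.* Start with $J=\emptyset$. We show that whenever (ii) fails, we can increase $E|J|$ by at least $\varepsilon N$ while increasing $H(G_J\mid B)$ by $O(MN\log\log N)=o(n)$. The process then stops within $1/\varepsilon$ steps.

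Relabeling the observed graphs by fixed permutations preserves the model. It composes $\pi_m$ and $\pi'_m$ on the right with the same permutation, so it leaves $\sigma_m$ unchanged. Hence $(\sigma_m)$ is independent of $\pi$ given $P$. It is also exchangeable in $m$ given $P$.

A *pattern* is a pair $(S,\phi)$ with $S\subseteq[M]\times[N]$ and $\phi:[N]\to[N]$. It *holds* if $\sigma_m(j)=\phi(j)$ for all $(m,j)\in S$. It is *likely* for $P$ if it holds with probability at least $e^{-2MN}$ given $P$. A vertex $j$ is *heavy* for the pattern if $(m,j)\in S$ for at least $\varepsilon M$ values of $m$.

For each $P$, choose a likely pattern $(S,\phi)$ with as many heavy vertices outside $J$ as possible. Let $J'$ be the set of these vertices.

The *realized* pattern takes $\phi(j)$ to be a most frequent value of $\sigma_m(j)$, and includes every $(m,j)$ at which this value occurs. There are at most $2^{MN}N^N\le e^{MN}$ patterns. So the realized pattern is likely except with probability $e^{-MN}$, and
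$$E\Big[\sum_{j\notin J}\tau_j\ \Big|\ P\Big]\le|J'|+\varepsilon N+Ne^{-MN}.$$
Failure of (ii) therefore implies $E|J'|\ge\varepsilon N$.

Let $u=\lceil\varepsilon^{-1}\log\log N\rceil$. Apply $u$ independent uniform permutations of $[M]$ to $S$. Each element of $[M]\times J'$ is missed by all the images with probability at most $(1-\varepsilon)^u\le1/\log N$. We can therefore fix images $S_1,\dots,S_u$ that together miss at most $MN/\log N$ elements of $[M]\times J'$. By exchangeability, each $(S_k,\phi)$ is likely. The list $\Omega=(J',\phi,S_1,\dots,S_u)$ is a function of $P$, and its entropy is $O(uMN)$.

Write $\Pi_S=(\pi_m^{-1}(j))_{(m,j)\in S}$. From $(\Omega,G_J,B)$, make a randomized guess of $\Pi_{S_k}$ as follows: generate $Y$ from $B$, draw $\pi'$, and report the values $(\pi'_m)^{-1}(\phi(j))$. The guess is correct exactly when $(S_k,\phi)$ holds.

Let $q$ be the probability that this procedure assigns to the true value. For fixed $(P,\pi)$ we have $q=E[h(Y)\mid B]$, where $h(Y)$ is the probability over $\pi'$ that the pattern holds. The pattern is likely and $(\sigma_m)$ is independent of $\pi$ given $P$, so $E[h(Y)\mid P,\pi]\ge e^{-2MN}$. Entropy is at most cross-entropy, and (5) gives
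$$H(\Pi_{S_k}\mid\Omega,G_J,B)\le-E\log q\le4MN/\delta .$$

Each missed position has entropy at most $\log N$. By the chain rule,
$$H(G_{J\cup J'}\mid B)\le H(G_J\mid B)+H(\Omega)+\frac{4uMN}{\delta}+MN .$$
This is the required step. ∎

### 6.4 Upper Bound in the Critical Regime

Take $J$ from Lemma 6.1 and put $G=G_J$. The array $Y$ is itself a shuffled sample, with mean $\lambda^2P+(1-\lambda^2)/2$. The entries of this mean lie in $[\delta/2,1-\delta/2]$. Let $\tilde V_G$ be the function of Section 6.1 for this sample and this mean. Below, $C$ denotes constants depending only on $\delta$ and $y_0$.

**Lemma 6.2** *We have*
$$\tilde V_G(1)\le\frac n4\Big(\max\{1,\psi^{-1}(y/\lambda)\}+C\sqrt\varepsilon+o(1)\Big).$$

*Proof.* In this proof, $\theta_a$ and $\mu_a=\mu_a^G(t)$ refer to $Y$. Call an entry $a$ *loose* if $e(a)\not\subseteq J$. This event is determined by $G$.

Let $\nu$ be the expected number of pairs not contained in $J$. There are at least $(N-|J|)(N-1)/2$ such pairs, so
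$$H(\pi\mid G)\le M\,E(N-|J|)\log N\le\nu y/2.\tag{6}$$

If an entry is not loose, $G$ identifies its partners. By (3), such entries contribute at most $(n-\nu)/4+o(n)$ to $\tilde V_G(1)$. We may assume $\nu>0$, and we write the contribution of the loose entries as $\nu x/4$. Their contribution at any earlier time is at least as large.

*Step 1: the errors are nearly uncorrelated with the partners' noise.* Put
$$r_a=\theta_a-\mu_a,\qquad\xi_a=\bar Y_a-\theta_a,\qquad\kappa(t)=\sum_aE[\mathbf 1\{a\text{ loose}\}\,r_a\xi_a].$$
We claim that
$$\int_\delta^1|\kappa(t)|\,dt\le C\sqrt\varepsilon\,n+o(1).\tag{7}$$

Let $k_a$ be the number of revealed partners of $a$. For $t\ge\delta$, the events $k_a<\delta M/2$ have probability exponentially small in $M$, so together they contribute $o(1)$. Outside these events, $\xi_a=k_a^{-1}\sum_b(Y_b-\theta_b)$, where the sum runs over the revealed partners.

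When $b$ is revealed, write $\mu_a=\alpha_{ab}+\beta_{ab}Y_b$, with coefficients depending only on $(G,Y[t\setminus a,b])$. Condition on $P$, $\pi$, the reveal times and all entries of $Y$ other than $Y_b$. The conditional mean of $r_a(Y_b-\theta_b)$ is then $-\beta_{ab}\theta_b(1-\theta_b)$. Hence
$$|\kappa(t)|\le\frac1{2\delta M}\sum_{a\ne b}E[p_{ab}|\beta_{ab}|]+o(1),\qquad p_{ab}=\Pr(a\text{ loose},\ a\sim b\mid G,Y).$$

The sum $\sum Ep_{ab}^2$ is the expected number of $(a,b)$, with $a$ loose, that are partners under both $\pi$ and $\pi'$. Fix a pair $e$ containing a vertex $j\notin J$. Its entries in graphs $m$ and $m'$ are partners under $\pi'$ only if $\sigma_{m'}(j)\in\sigma_m(e)$. For each $m$, at most $2M\tau_j$ values of $m'$ qualify. By Lemma 6.1(ii),
$$\sum_{a\ne b}Ep_{ab}^2\le2M^2(N-1)\,E\sum_{j\notin J}\tau_j\le12\varepsilon M^2n .$$

The conditional variances of $Y_b$ appearing in (2) are at least $\delta/4$. So (2) and (4) give
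$$\int_\delta^1\sum_{a\ne b}E\beta_{ab}^2\,dt\le\frac4\delta\tilde V_G(\delta)\le Cn .$$
The Cauchy–Schwarz inequality now proves (7).

*Step 2: a large error would make the labels too informative.* Knowing $\pi$, one can predict $\theta_a$ by $(1-\gamma)\mu_a+\gamma\bar Y_a$ for loose $a$, and by $\mu_a$ otherwise. The error on a loose entry is $(1-\gamma)r_a-\gamma\xi_a$. By (3), for $\gamma\in[0,1]$ and $t\ge\delta$,
$$\tilde V_G(t)-\tilde V_{(G,\pi)}(t)\ge\frac\nu4\Big((2\gamma-\gamma^2)x-\frac{\gamma^2}t\Big)-\frac{|\kappa(t)|}2-o(n).$$

Choose $\gamma=tx/(1+tx)$. The bracket becomes $tx^2/(1+tx)$. This is increasing in $t$ and has integral $\psi(x)$ over $[0,1]$, so its integral over $[\delta,1]$ is at least $\lambda\psi(x)$. Combining (1), (6) and (7), we get
$$\nu\psi(x)\le\nu y/\lambda+C\sqrt\varepsilon\,n+o(n).$$

Let $x_*=\psi^{-1}(y/\lambda)$. By convexity, $\psi(x)\ge y/\lambda+\psi'(x_*)(x-x_*)$, and $\psi'(x_*)$ is bounded away from zero. Thus $\nu x\le\nu x_*+C\sqrt\varepsilon\,n+o(n)$. Adding the entries that are not loose proves the lemma. ∎

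It remains to remove the side information $G$. Filling the unrevealed entries of $A[\lambda]$ with fair coins produces a copy of $B$. Hence $H(G\mid A[\lambda])=o(n)$ by Lemma 6.1(i). By (1) and monotonicity,
$$2\delta\big(V(1)-V_G(\lambda)\big)\le o(n).$$
Likewise, a copy of $Y[1\setminus a]$ can be generated from $A[\lambda\setminus a]$, so $V_G(\lambda)\le\lambda^{-4}\tilde V_G(1)$. Section 5.1 and Lemma 6.2 now give
$$\limsup_{N\to\infty} 4MR_{\rm ref}\le\lambda^{-4}\big(\max\{1,\psi^{-1}(y_0/\lambda)\}+C\sqrt\varepsilon\big).$$
Let $\varepsilon\to0$ and then $\delta\to0$. This completes the proof of Lemma 3.2. ∎

### 6.5 Lower Bound from the Labeled Problem

We first remove the minimum over relabelings from the loss.

**Lemma 6.3** *Suppose that under the prior all $P_e$ lie in a common interval of length $\Delta$. Let $e_1,\dots,e_\ell$ be independent uniform pairs, independent of everything else, and put $Z=(e_k,P_{e_k})_{k\le\ell}$. For any data $\mathcal D$, any estimator $\hat P(\mathcal D)$ and any $\eta\in(0,1)$,*
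$$\frac1nE\min_\sigma\|\hat P-P^\sigma\|^2\ge\frac{1-\eta}n\sum_eE\operatorname{Var}(P_e\mid\mathcal D,Z)-\frac{\Delta^2N\log N}{\eta\ell}.$$

*Proof.* Clip $\hat P$ to the interval, which cannot increase the loss. Let $\mathcal L(\sigma)=n^{-1}\|\hat P^\sigma-P\|^2$, and let $\hat{\mathcal L}(\sigma)$ be the corresponding average over $e_1,\dots,e_\ell$.

A variable $U\in[0,1]$ satisfies $Ee^{-\eta U}\le\exp(-(1-e^{-\eta})EU)$. Apply this given $(P,\mathcal D)$, sum over $\sigma$, and use Jensen's inequality. The result is
$$E\max_\sigma\big[(1-e^{-\eta})\mathcal L(\sigma)-\eta\hat{\mathcal L}(\sigma)\big]\le\frac{\Delta^2\log N!}{\ell}.$$
A minimizer $\hat\sigma$ of $\hat{\mathcal L}$ satisfies $E\hat{\mathcal L}(\hat\sigma)\le E\min_\sigma\mathcal L(\sigma)$. It is also a function of $(\mathcal D,Z)$, so $nE\mathcal L(\hat\sigma)\ge\sum_eE\operatorname{Var}(P_e\mid\mathcal D,Z)$. Finally, $1-e^{-\eta}\ge\eta(1-\eta)$. ∎

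Take $\mathcal D=(X,\pi)$ and independent, identically distributed $P_e$. The sum of variances is then at least $n-\ell$ times the Bayes risk for one binomial proportion.

In regime I, use the Beta prior of Section 2.1 with $\Delta=1$ and $\ell=\lceil N^{3/2}\rceil$.

In regimes II and III, rescale a fixed smooth, compactly supported density with finite Fisher information to an interval of length $\Delta=M^{-1/4}$ centered at $1/2$. The van Trees inequality [5] bounds the Bayes risk below by the reciprocal of the expected sample information plus the prior information. Here this is $1/((4+o(1))M+O(\Delta^{-2}))$. With $\ell=\lceil\Delta n\rceil$, the last term in Lemma 6.3 is $O(\Delta y/M)=o(1/M)$.

Hence $R_{\rm orb}\ge(1-o(1))R_0$ in regimes I–III.

### 6.6 Lower Bound in the Critical Regime

Assume regime III. Fix $x>0$ with $\psi(x)<y_0$, and put $s=x/M$. Let the $\zeta_e$ be independent standard normal variables conditioned to lie in $[-L,L]$, where $L$ is a large constant. Set
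$$W_e=\sqrt s\,\zeta_e,\qquad P_e=(1+W_e)/2,\qquad w=L\sqrt s .$$
Let $Z$ be as in Lemma 6.3, with $\ell=\lceil N^{5/4}\rceil$.

*Step 1: the labels retain entropy.* Since $H(A)\le Mn\log2$ and $H(A\mid\pi)=H(X)$,
$$I(\pi;A)\le n\Big(M\,E\,\mathrm{kl}(P_e\|\tfrac12)-I(\zeta_e;X_e^{(1)},\dots,X_e^{(M)})\Big).$$
The first term in the bracket is at most $x/2+o(1)$.

As $N\to\infty$ and then $L\to\infty$, the pair $\big(\zeta_e,M^{-1/2}\sum_m(2X_e^{(m)}-1)\big)$ converges weakly to $(\zeta,\sqrt x\,\zeta+\zeta')$, where $\zeta,\zeta'$ are independent standard normal variables. The limit has mutual information $\frac12\log(1+x)$, and mutual information is lower semicontinuous under weak convergence. Also $H(\pi)=(1+o(1))ny_0/2$. Since $\psi(x)<y_0$, for each sufficiently large $L$ there is $c>0$ such that $H(\pi\mid A)\ge cn$ for large $N$.

*Step 2: no positive fraction of the positions can be guessed.* Fix $\varepsilon>0$ and $S\subseteq[M]\times[N]$ with $|S|\ge\varepsilon MN$. The entropy $H(\Pi_S\mid A)$ is unchanged when we permute $[M]$ and $[N]$. Shearer's inequality [2] says that a random set containing each coordinate with probability at least $\varepsilon$ carries, on average, at least a fraction $\varepsilon$ of the joint entropy. Applying it to a random image of $S$ gives $H(\Pi_S\mid A)\ge\varepsilon cn$.

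Let $h_S$ be minus the logarithm of the posterior probability of the true value of $\Pi_S$. Then
$$h_S=\text{const}+\log p(A)-\log p(A\mid\Pi_S).$$
Here $p(A)$ is the likelihood of $X$ under means $(P')^{\sigma_m}$, averaged over a prior draw $P'$ and uniform permutations $\sigma_m$. The quantity $p(A\mid\Pi_S)$ is the same average conditioned on $\sigma_m(j)=j$ for $(m,j)\in S$. So $h_S$ is a function of $X$ alone.

Every likelihood factor lies in $[(1-w)/2,(1+w)/2]$. For large $N$, flipping one entry of $X$ therefore changes $h_S$ by at most $6w$. Changing one $P_e$ changes the means of $M$ entries by at most $w$ each, so it changes $E[h_S\mid P]$ by at most $6w^2M=O(1)$. Apply the bounded differences inequality first to $X$ given $P$, and then to $P$. Since $w^2Mn=O(n)$,
$$\Pr(h_S\le\varepsilon cn/2)\le2e^{-c'n},$$
where $c'>0$ does not depend on $S$.

Conditioning on $Z$ alters at most $M\ell$ factors of each likelihood. It thus changes $h_S$ by at most $6wM\ell=o(n)$. Consequently, any guess of the positions based on $(A,Z)$ is correct throughout $S$ with probability at most $e^{-\varepsilon cn/3}+2e^{-c'n}$.

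There are at most $2^{MN}=e^{o(n)}$ sets $S$, and $\varepsilon$ is arbitrary. Applying a union bound to the coordinatewise most probable guess gives
$$\sum_{m,j}E\max_i\Pr(\pi_m^{-1}(j)=i\mid A,Z)=o(MN).$$

Put $p_{eb}=\Pr(e(b)=e\mid A,Z)$. Over the entries $b$ of graph $m$, these probabilities sum to one. Each is at most $2\max_i\Pr(\pi_m^{-1}(j)=i\mid A,Z)$, for either $j\in e$. Therefore
$$\sum_{e,b}Ep_{eb}^2=o(Mn).\tag{8}$$

*Step 3: the mean cannot be estimated.* Let $\hat W_e=E[W_e\mid Z,A[t]]$, and let $\beta_{eb}$ be the coefficient in (2) for $U=W_e$.

Fix $\pi$, the reveal times, $e_1,\dots,e_\ell$, and all coordinates of $W$ other than $W_e$. Suppose that $e$ is not among the $e_k$. The conditional mean of $\hat W_e$ given $W_e=v$ is then a polynomial $\Phi(v)$. Its derivative is the conditional mean of $\frac12\sum\beta_{eb}$, where the sum runs over revealed entries $b$ with $e(b)=e$.

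Write $\varphi$ for the standard normal density. Integration by parts gives
$$E[\zeta_eg(\zeta_e)]=E\big[(1-\varphi(L)/\varphi(\zeta_e))\,g'(\zeta_e)\big]$$
for polynomials $g$. Hence $|E\,W_e\Phi(W_e)|\le sE|\Phi'(W_e)|$. On any event determined by $Z$, the variables $\hat W_e^2$ and $W_e\hat W_e$ have the same expectation. It follows that
$$\sum_eE\hat W_e^2\le\ell w^2+s\sum_{e,b}E[p_{eb}|\beta_{eb}|].$$

Fix $\lambda\in(0,1)$. The conditional variances of $A_b$ in (2) are at least $1/5$ for large $N$, and $\sum_e\operatorname{Var}W_e\le ns$. So some $t\in[\lambda,1]$ satisfies $\sum_{e,b}E\beta_{eb}^2\le5ns/(1-\lambda)$. At this $t$, the Cauchy–Schwarz inequality, (8) and $Ms=x$ give $\sum_eE\hat W_e^2=o(ns)$. By monotonicity in $t$,
$$\sum_eE\operatorname{Var}(W_e\mid Z,A[\lambda])\ge ns\,(E\zeta_e^2-o(1)).$$

Filling $A[\lambda]$ with fair coins yields a shuffled sample with mean $(1+\lambda W)/2$. Apply Lemma 6.3 to this mean and this sample. The last term there is $O(sN\log N/\ell)=o(s)$, so
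$$\liminf_{N\to\infty}4MR_{\rm orb}\ge(1-\eta)\lambda^2x\,E\zeta_e^2 .$$
Let $\eta\to0$, $\lambda\to1$, $L\to\infty$, and finally $x\uparrow\psi^{-1}(y_0)$. Together with Section 6.5, this proves Lemma 3.3 in regime III.

### 6.7 Lower Bound for Large Samples

In regime IV we must show that $R_{\rm orb}\ge(1-o(1))\log N/N$. Fix $\eta\in(0,1)$ and an integer $k>8K$. Put
$$s=4(1-\eta)\frac{\log N}N,\qquad P=(1+\sqrt s\,\chi)/2,$$
where $\chi$ is uniform on $\{\pm1\}^{\mathcal E}$.

In this section, $Y\in\{\pm1\}^{\mathcal E}$ codes one shuffled graph. Given $\chi$, its density with respect to the uniform law is
$$\Lambda=\frac1{N!}\sum_\sigma\Lambda_\sigma,\qquad\Lambda_\sigma=\prod_e(1+\sqrt s\,\chi_eY_{\sigma(e)}).$$
Let $\Lambda^{\le k}$ be the part of $\Lambda$ of degree at most $k$ in $Y$. Let $E_0$ denote expectation with $\chi$ and $Y$ independent and uniform. We claim that for large $N$,
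$$E_0|\Lambda-\Lambda^{\le k}|\le2N^{-k/8}.\tag{9}$$

Define $\tilde\Lambda_\sigma$ to equal $\Lambda_\sigma$ if
$$\prod_{e\subseteq F}(1+\sqrt s\,\chi_eY_{\sigma(e)})\le\exp\big((1+\eta)s|F|^2/4\big)\quad\text{for all }F\subseteq[N]\text{ with }|F|\ge N/10,$$
and zero otherwise. Let $\tilde\Lambda$ be the average of the $\tilde\Lambda_\sigma$. Under the density $\Lambda_\sigma$, the logarithms of the factors are independent, with mean $s/2+O(s^2)$ and range $O(\sqrt s)$. Hoeffding's inequality and a union bound over $F$ give $E_0(\Lambda-\tilde\Lambda)\le e^{-cN\log N}$ for some $c>0$.

For $\omega=\sigma^{-1}\sigma'$, expanding the products gives
$$E_0\Lambda_\sigma\Lambda_{\sigma'}=\sum_{D\subseteq\mathcal E:\ \omega D=D}s^{|D|}=\prod_O(1+s^{|O|}),$$
where $O$ ranges over the orbits of $\omega$ on $\mathcal E$. Suppose that $\omega$ has $f_1$ fixed vertices and $f_2$ two-cycles. For uniform $\omega$, a given value of $f_i$ has probability at most $1/f_i!$. The orbits not contained in the fixed vertex set contribute a factor of at most $e^{sN+s^2n}=e^{O(\log^2N)}$. We distinguish four cases.

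1. Suppose $f_1\ge N/10$. Use the truncation to bound the factors of $\tilde\Lambda_{\sigma'}$ inside the fixed set. This gives $E_0\tilde\Lambda_\sigma\tilde\Lambda_{\sigma'}\le\exp((1-\eta^2)f_1\log N+O(\log^2N))$.
2. Suppose $N^{1/4}\le f_1<N/10$. Since $sf_1^2/2\le\frac15f_1\log N$, the product is at most $\exp(\frac15f_1\log N+O(\log^2N))$.
3. Suppose $f_1<N^{1/4}\le f_2$. The product is $e^{O(\log^2N)}$.
4. Suppose $f_1,f_2<N^{1/4}$. There are at most $\sqrt N$ orbits of size one and at most $N$ of size two. With $z=N^{1/4}$,
$$\sum_{\omega D=D,\ |D|>k}s^{|D|}\le z^{-k}\exp\big(\sqrt N\,zs+N(zs)^2+n(zs)^3\big)=(1+o(1))N^{-k/4}.$$

By the factorial bounds, the first three cases contribute less than any inverse power of $N$ to $E_0\tilde\Lambda^2$. The terms with $|D|\le k$, averaged over all $\omega$, sum to $E_0(\Lambda^{\le k})^2=E_0\Lambda\Lambda^{\le k}$. Since $|\Lambda^{\le k}|\le(n+1)^k$,
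$$E_0(\tilde\Lambda-\Lambda^{\le k})^2=E_0\tilde\Lambda^2-E_0(\Lambda^{\le k})^2+2E_0(\Lambda-\tilde\Lambda)\Lambda^{\le k}\le(1+o(1))N^{-k/4}.$$
This proves (9).

For each isomorphism type of graph with at most $k$ edges, sum $\prod_{e\in D}\chi_e$ over the edge sets $D$ of that type. Let $\mathcal T(\chi)$ be the list of these integers. It takes $N^{O(1)}$ values, and $\Lambda^{\le k}$ depends on $\chi$ only through it.

By (9), the laws of one graph given $\chi$ and given $\mathcal T$ have expected total variation distance at most $2N^{-k/8}$. At a total variation cost of $2MN^{-k/8}=o(1)$, we may therefore assume that the whole sample is independent of $\chi$ given $\mathcal T$.

For a fixed vector $v$, the inequality $\|v-\chi\|^2\le(1-\eta)n$ forces $v\ne0$ and $\langle v,\chi\rangle\ge\sqrt{\eta n}\,\|v\|$. This has probability at most $e^{-\eta n/2}$. Summing over permutations and over the values of $\mathcal T$, every estimator $\hat\chi$ satisfies
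$$\Pr\Big(\min_\sigma\|\hat\chi-\chi^\sigma\|^2\le(1-\eta)n\Big)\le N^{O(1)}N!\,e^{-\eta n/2}+o(1)=o(1).$$
Hence $R_{\rm orb}\ge(1-\eta-o(1))s/4$. Letting $\eta\to0$ completes the proofs of Lemma 3.3 and Theorem 3.1. ∎

### 6.8 Proof of Proposition 3.4

By Frucht (1939) [4], some finite graph $\Gamma$ has automorphism group $\mathbb Z_3$. Passing to the complement if necessary, take $\Gamma$ to be connected, with $k$ vertices. An edge at a vertex moved by the group has an orbit of size three.

Give the three edges of this orbit probabilities $(\frac14,\frac12,\frac34)$ in $\Gamma_1$ and $(\frac14,\frac34,\frac12)$ in $\Gamma_2$. Give the other edges probability one and the non-edges probability zero. An isomorphism between $\Gamma_1$ and $\Gamma_2$ would be a nontrivial automorphism of $\Gamma$ fixing the first of the three edges, which is impossible.

However, the isomorphism class of a sampled graph depends only on how many of the three edges are present. This number has the same law under $\Gamma_1$ and $\Gamma_2$.

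Let $P_i$ consist of $\lfloor N/k\rfloor$ disjoint copies of $\Gamma_i$, padded with isolated vertices. Shuffled samples from $P_1$ and $P_2$ have the same law for every $M$. For any $\sigma$, each copy of $\Gamma_1$ meets a pair on which $P_1$ and $P_2^\sigma$ differ, since otherwise it would be isomorphic to a component of $P_2$. Each such difference is at least $1/4$, and a pair meets at most two copies. Thus $\|P_1-P_2^\sigma\|^2\ge\lfloor N/k\rfloor/32$. The triangle inequality gives $R_{\rm orb}\ge\lfloor N/k\rfloor/(128n)$. ∎
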